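# Limits of Pruning for General-Sum Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming for partially observable stochastic games (POSGs) prunes policy trees without knowing what happens earlier in the game. We study how far such pruning can go in two-agent general-sum games. The *loss* from pruning is the least total regret attainable with the remaining strategies, in the worst case over all finite information structures. We characterize zero loss by quadratic inequalities and show that recognizing it is complete for the existential theory of the reals. We then show that no algorithm can estimate the loss. For games with one stage, two states, at most $n$ strategies per agent and payoffs in $[0,1]$, it is undecidable whether pruning one given strategy loses at least $n^{-3}$ or at most $2^{-g(n)}$. Here $g$ is any computable integer function with $4\log_2 n\le g(n)=o(n)$. The proof uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

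## 1. Introduction

Exact algorithms for partially observable Markov decision processes (POMDPs) depend on pruning. For a single agent, one linear program decides whether a policy tree is needed for some belief, and also computes how much value can be lost by deleting it. Hansen, Bernstein and Zilberstein [10] extended the test to POSGs by letting beliefs range over the other agents' policy trees as well as the states. Their algorithm retains very many trees, and they suggested also deleting nearly dominated trees, at a bounded cost.

With several agents, dominance is only a sufficient reason to prune. A strategy may be the unique best response to some belief, although the agents can always reach an equilibrium in which nobody holds that belief. One may therefore hope for a sharper test that measures the true cost of a deletion, as the single-agent linear program does.

In this paper, we settle this question for two-agent general-sum games. We consider tests that, like that of [10], see only the game formed by the last stages and must work whatever precedes it. We measure cost by equilibrium regret and prove two results.

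- **Lossless pruning has an exact test.** It is a system of quadratic inequalities (Theorem 1), and deciding it is $\exists\mathbb R$-complete (Corollary 1).
- **The size of the loss cannot be estimated.** No algorithm separates an inverse-polynomial loss from an almost exponentially small one (Theorem 2). This holds with two agents, two states, horizon one and a single pruned strategy. With one agent or one state, the loss is computable.

In particular, every computable hierarchy of sound error bounds overestimates the loss of some games by an almost exponential factor, at all of its levels (Corollary 2).

### 1.1. Related work

Later algorithms for the cooperative case prune more by tolerating an error [1] or by using the beliefs reachable in a given model [22]. The information structures we quantify over correspond to the occupancy states of [7]. Solving a finite-horizon cooperative POSG is NEXP-complete [3], and infinite-horizon POMDP planning is undecidable [17]. Those results concern solving a given model. Ours concerns one pruning decision in an explicit payoff table.

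For games without hidden state, Conitzer and Sandholm [6] study elimination criteria between dominance and equilibrium. Deciding whether such a game has an equilibrium within given strategy sets is NP-complete [8]. This is the one-state case of lossless pruning. Our characterization is a hidden-state version of the Nash retracts of Kalai and Samet [14], and resembles Myerson's dual reduction [20]. Its proof uses rapidly decreasing weights in the manner of Lipman [16], and a selection across type spaces related to that of Yildiz [23].

Optimization over information structures also arises in information design with adversarial equilibrium selection [2, 18, 19]. There the agents play an exact equilibrium. Here they may accept regret anywhere in order to reduce it elsewhere.

Our source of undecidability is the work of Bowen, Chapman, Lubotzky and Vidick [4, 5], which builds on MIP\*=RE [12]. Lemma 1 adapts Kun's expander decomposition [15], replacing his use of bounded degree by a random-sign argument. The level game of Section 4.4 is in the spirit of the electronic mail game [21] and of contagion bounds under a common prior [13].

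## 2. Background

We first recall the object that dynamic programming prunes. We then define the loss and state the undecidability theorem we use.

### 2.1. Normal-form games with hidden state

Following [10], a two-agent *normal-form game with hidden state* is a tuple $G=(S,D_1,D_2,V_1,V_2)$. The state set $S$ and the strategy sets $D_i$ are finite. The payoffs $V_i(s,d_i,d_{-i})$ are rational, and extend to mixed strategies by expectation. The last stages of a POSG form such a game, with policy trees as strategies. Conversely, every such game is a POSG of horizon one.

The algorithm of [10] repeatedly deletes a *very weakly dominated* strategy. This is one for which a mixture of the agent's other remaining strategies does at least as well against every state and every remaining opposing strategy.

### 2.2. The loss from pruning

A *prefix* is a finite-horizon two-agent POSG whose final state lies in $S$, after which $G$ is played. Play in a prefix produces a *context*: a distribution $\pi$ on $S\times H_1\times H_2$, where $H_i$ is a finite set of private histories. Every context is produced by a prefix consisting of one chance move.

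A *policy* is a map $\sigma_i:H_i\to\Delta(D_i)$. The *regret* $\rho_i(\pi,\sigma)$ is the most that agent $i$ can gain in expectation by changing to another policy. Given nonempty sets $Q_i\subseteq D_i$, a profile is *retained* if it uses only strategies in these sets. Define
$$\operatorname{loss}(\pi)=\min_{\sigma\text{ retained}}\big(\rho_1(\pi,\sigma)+\rho_2(\pi,\sigma)\big),\qquad L(G,Q)=\sup_\pi\operatorname{loss}(\pi).$$
Deviations may use pruned strategies. We write $L(G,d)$ when only one strategy $d\in D_1$ is pruned.

For one agent, this definition gives the largest decrease in the value of a belief, which linear programming computes. With one state, the agents can ignore their histories, so the trivial context is the worst and $L$ is computable by Tarski's decision procedure.

The definition also covers prefixes with strategic choices, provided there is public randomization.

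**Proposition 1** *Suppose both agents observe a uniform random number in $[0,1]$ just before $G$. For every prefix, the whole game has a retained profile with total regret at most $L(G,Q)$. No smaller bound holds for all prefixes.*

*Proof:* A profile $\alpha$ of mixed prefix strategies induces a context. Let $\Sigma(\alpha)$ be the set of retained profiles with total regret at most $L(G,Q)$ in that context. This correspondence has nonempty values and a closed graph.

Given $\alpha_{-i}$ and a lottery $m$ over retained profiles, let agent $i$ choose $\alpha_i$ to maximize its prefix reward plus its expected best-response value in $G$, after seeing the draw from $m$. The objective is continuous, and by perfect recall it is linear in $\alpha_i$. Glicksberg's fixed point theorem [9] gives $(\alpha,m)$ such that each $\alpha_i$ is optimal and $m$ is supported on $\Sigma(\alpha)$. Use the public number to draw from $m$. Each agent's regret in the whole game is then its expected regret in $G$.

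For the last claim, use a prefix consisting of one chance move. □

### 2.3. Subgroup tests

Let $K$ be a finite subset of a finitely generated free group with identity $e$. A *subgroup test* is a function $T:2^K\to[0,1]\cap\mathbb Q$. For an action of the group on a finite nonempty set $X$, put
$$\operatorname{val}(T,X)=\frac1{|X|}\sum_{p\in X}T(\{w\in K:wp=p\}).$$
Let $\operatorname{val}(T)$ be the supremum over all finite actions. The tests of [4] take this form after averaging over their challenges, and $\operatorname{val}(T)$ is their sofic value.

**Theorem A** (Bowen, Chapman, Lubotzky and Vidick [4, 5]) *No algorithm, given $T$ and a rational $\varepsilon>0$, computes $\operatorname{val}(T)$ to within $\varepsilon$.*

Consequently no algorithm, given also a rational $\tau$, distinguishes
$$\operatorname{val}(T)\ge\tau+3\varepsilon\quad\text{from}\quad\operatorname{val}(T)\le\tau-3\varepsilon.\tag{1}$$
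Otherwise we could run it in parallel, with small $\varepsilon$, at two thresholds that trisect an interval containing $\operatorname{val}(T)$. At least one run halts, and any answer shrinks the interval by a constant factor.

By enlarging $K$, we assume that it contains $e$, the generators and their inverses, and all suffixes of its reduced words.

## 3. Lossless pruning

The dominance test compares strategies against all remaining opposing strategies. The exact test compares them only against suitably chosen mixtures.

**Theorem 1** *The following are equivalent.*

*(a) $L(G,Q)=0$.*

*(b) There are maps $f_i:D_i\to\Delta(Q_i)$ such that, for both agents and all $s,d_1,d_2$,*
$$V_i\big(s,f_i(d_i),f_{-i}(d_{-i})\big)\ge V_i\big(s,d_i,f_{-i}(d_{-i})\big).\tag{2}$$

*(c) For every prefix, the whole game has a retained Nash equilibrium, without public randomization.*

*Proof:* Assume (b). Take an equilibrium of the modified whole game in which each final choice $d_i$ is executed as $f_i(d_i)$. Its execution is a retained profile. By (2), a deviation in the true game does no better than the same deviation in the modified game. This proves (c). Chance prefixes show that (c) implies (a).

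Assume (a). We build a sequence of histories $0,1,2,\dots$, each owned by one agent. Histories $0$ and $1$ belong to agents 1 and 2. Their assigned beliefs $b_0,b_1$ are certain of a fixed state $s_0$ and of each other. Each $m\ge2$ is assigned a rational belief $b_m$ over states and earlier histories of the other agent. By dovetailing, we arrange that each agent is assigned every finitely supported rational belief over states and opposing histories.

For $N\ge2$ and $\varepsilon>0$, form a context on the histories up to $N$. Give weight $1$ to $(s_0,0,1)$. For $2\le m\le N$, give weight $\varepsilon^m b_m(s,m')$ to state $s$ together with histories $m$ and $m'$. Then normalize. As $\varepsilon\to0$, the posterior at $m$ tends to $b_m$.

Each of these contexts has a retained equilibrium. Take a subsequential limit as $\varepsilon\to0$, and then a diagonal limit as $N\to\infty$. This assigns to every history $m$ a retained mixed strategy that is a best response to $b_m$.

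Among the mixed strategies assigned to agent $i$, keep one for each support that occurs. Call this finite set $X_i$. Whether a mixed strategy is a best response depends only on its support. Hence every rational belief on $S\times X_{-i}$ has a best response in $X_i$, and by continuity so does every belief. By the minimax theorem, each $d_i$ has a mixture $f_i(d_i)$ of $X_i$ that does at least as well against every element of $S\times X_{-i}$. Since $f_{-i}(d_{-i})$ is a mixture of $X_{-i}$, (2) follows. □

Iterated very weak dominance yields solutions of (2) in which $f_i$ is the identity on $Q_i$. Under that restriction, the inequalities are linear once the opposing strategies are taken to range over $Q_{-i}$. The general system is harder.

**Corollary 1** *Deciding whether $L(G,Q)=0$ is $\exists\mathbb R$-complete, even when only one strategy is pruned.*

*Proof:* Membership follows from (2). K. A. Hansen [11] proved that the three-player minmax problem is $\exists\mathbb R$-complete: given a rational array $u(s,q_1,q_2)$ and a rational $r$, are there mixed strategies $x,y$ with $u(s,x,y)\le r$ for every $s$?

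Put $V_1=r-u$ and $V_2=0$, and give agent 1 an additional strategy $d$ with payoff zero. A solution $(x,y)$ gives (2), with $f_1(d)=x$, $f_1(q_1)=q_1$ and $f_2\equiv y$. Conversely, if (2) holds, then $f_1(d)$ and any value of $f_2$ form a solution. □

## 4. Estimating the loss

We will reward a context for encoding a finite group action with high value. Histories can contain arbitrary private noise, so they cannot themselves serve as the points of the action. We first show how to extract points from what is nearly common knowledge. We then encode a subgroup test, and finally turn a small additive gap into an almost exponential gap in the loss.

### 4.1. Approximate common knowledge

A *sign function* takes values in $\{-1,1\}$. For finitely valued random variables $h,k$, define
$$\Gamma(h,k)=\max_{x,y}\Big(2\,\mathbb E[x(h)y(k)]-\mathbb E\big(\mathbb E[y(k)\mid h]^2\big)-\mathbb E\big(\mathbb E[x(h)\mid k]^2\big)\Big),$$
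where $x,y$ take values in $[-1,1]$. When $\Gamma$ is small, a single nearly shared variable accounts for every nearly shared bit.

**Lemma 1** *Suppose $\Gamma(h,k)\le\delta$, where $\delta>0$. There are maps $\kappa,\kappa'$ into a finite set $Y$ such that:*

*(a) $\Pr(\kappa(h)\ne\kappa'(k))=O(\delta^{1/4})$.*

*(b) If sign functions $x,y$ have $\Pr(x(h)\ne y(k))=\beta$, then some sign function $z$ has $\Pr(x(h)\ne z(\kappa(h)))=O(\beta+\delta^{1/4})$.*

*The implied constants are absolute.*

*Proof:* We may assume that $\delta\le1$ and that the law $\mu$ of $h$ has full support. Let $h'$ be a conditionally independent copy of $h$ given $k$. Put $Mx=\mathbb E[x(h')\mid h]$. This operator is self-adjoint on $L^2(\mu)$, with spectrum in $[0,1]$. Taking $y=\mathbb E[x\mid k]$ in the definition of $\Gamma$ gives
$$q(x):=\langle x,(M-M^2)x\rangle\le\delta\quad\text{whenever }|x|\le1.$$

Choose a maximal disjoint family of sets $A$ with $q(1_A)>\sqrt\delta\,\mu(A)$, and let $Z$ be its union. Add their indicators with independent random signs. The expected value of $q$ on this sum is $\sum_Aq(1_A)$, so $\mu(Z)\le\sqrt\delta$. Every set $A$ disjoint from $Z$ has $q(1_A)\le\sqrt\delta\,\mu(A)$.

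Write $\partial A=\Pr(h\in A,h'\notin A)$. Call a nonempty set *sticky* if $\partial A\le\mu(A)/12$. We claim that for each sticky $A$ disjoint from $Z$, there is a set $A^+$ with
$$\mu(A^+\triangle A)\le\mu(A)/2,\qquad\partial A^+\le5\delta^{1/4}\mu(A).\tag{3}$$
Let $f=M1_A$. Then $\mathbb E|f-1_A|=2\partial A$. So for $\tau\in[1/3,2/3]$, the set $\{f>\tau\}$ differs from $A$ by measure at most $6\partial A\le\mu(A)/2$. Also $\langle f,(1-M)f\rangle\le q(1_A)$ and $\langle f,f\rangle\le\mu(A)$. By Cauchy–Schwarz,
$$\int_0^1 2\tau\,\partial\{f>\tau\}\,d\tau=\tfrac12\mathbb E|f(h)^2-f(h')^2|\le\sqrt{2\langle f,(1-M)f\rangle\langle f,f\rangle}\le\sqrt2\,\delta^{1/4}\mu(A).$$
Since $\int_{1/3}^{2/3}2\tau\,d\tau=1/3$, one of these level sets satisfies (3).

We now form a partition. Start with $W$ equal to the complement of $Z$. While $W$ contains a sticky set, choose one of least measure, $A_j$, and remove the cell $B_j=A_j^+\cap W$ from $W$. By (3),
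$$\mu(A_j)/2\le\mu(B_j)\le3\mu(A_j)/2.$$
The cells are $Z$, the $B_j$ and the final $W$. Let $\kappa(h)$ be the cell of $h$. Points in different cells are separated by $Z$ or by some $A_j^+$. Therefore
$$\xi:=\Pr(\kappa(h)\ne\kappa(h'))\le2\mu(Z)+2\sum_j\partial A_j^+\le22\delta^{1/4}.$$
The final $W$ is not sticky, so $\mu(W)\le12\xi$.

Let $\kappa'(k)$ be the most likely cell given $k$. The largest mass of a distribution is at least its collision probability. Thus $\Pr(\kappa(h)\ne\kappa'(k))\le\xi$, which proves (a).

For (b), let $z$ be the majority value of $x$ on each cell. The minority part $B_j^-$ of $B_j$ has measure less than $\mu(A_j)$, so it is not sticky. The events $\{h\in B_j^-,h'\notin B_j^-\}$ are disjoint. Each implies $x(h)\ne x(h')$ or $\kappa(h)\ne\kappa(h')$. Hence
$$\sum_j\mu(B_j^-)\le12\sum_j\partial B_j^-\le12(2\beta+\xi).$$
Adding $\mu(Z)+\mu(W)$ proves (b). □

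### 4.2. Checkers

A *checker* on a finite state set $\Omega$ has finite challenge sets $C_i$, finite reply sets $R_i$, and rational functions
$$F_1(\omega,r_1,c_2),\qquad F_2(\omega,c_1,r_2),\qquad U(\omega,c_1,c_2).$$
For a context $\pi$ on $\Omega$ and challenge policies $\chi_i:H_i\to\Delta(C_i)$, let
$$J(\pi,\chi)=\max_{r_1:H_1\to R_1}\mathbb EF_1+\max_{r_2:H_2\to R_2}\mathbb EF_2-\mathbb EU.$$
The *score* of $\pi$ is $\Phi(\pi)=\min_\chi J(\pi,\chi)$. We extend $J$ and $\Phi$ homogeneously to nonnegative measures. We use three properties.

- Both functions are Lipschitz in the $\ell^1$ distance between measures, with constant $\max|F_1|+\max|F_2|+\max|U|$.
- Both are additive over measures that share no history of either agent.
- A nonnegative rational combination of scores is a score. Take products of the challenge sets and of the reply sets, and combine the functions. The optimizations then separate by coordinate.

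A *labelling scheme* consists of finite sets $\Lambda_1,\Lambda_2$ and a rational kernel $N:\Lambda_1\times\Lambda_2\to\Delta(\Omega)$. A context is *labelled* if there are maps $\lambda_i:H_i\to\Lambda_i$ such that the state, given both histories, has law $N(\lambda_1(h_1),\lambda_2(h_2))$. Labels will let us reduce the number of states to two.

### 4.3. Encoding a subgroup test

Fix a test $T$ and a set of $|K|^2+1$ colors. A state is a pair $\omega=(\mathbf w,\ell)$, where $\mathbf w\in K$ and $\ell$ assigns a color to each element of $K$. Let $I_w$ indicate that $\mathbf w=w$, and let $\mathrm{Eq}_w$ indicate that $\ell(w)=\ell(e)$. Write $T(\ell)=T(\{w:\ell(w)=\ell(e)\})$.

Agent 1's labels are the maps $\ell$, and agent 2's labels are the colors. The kernel $N(\ell,c)$ keeps $\ell$ and draws $\mathbf w$ uniformly from $\ell^{-1}(c)$. It is arbitrary if that set is empty.

For a random variable $Z$, put $[Z]_i=\mathbb E\,|\mathbb E[Z\mid h_i]|$. Below, $x$ ranges over functions of $h_1$, and $y,y'$ over functions of $h_2$, all with values in $[-1,1]$. Let $P(\pi)$ be the sum of the following nonnegative penalties, over all $w\in K$ and all $u,v$ with $u,v,uv\in K$.

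1. $[I_w-I_e]_1$ and $[I_w-I_e]_2$.
2. The least error probability in guessing $\ell$ from $h_1$, and the least error probability in guessing $\ell(\mathbf w)$ from $h_2$.
3. $\Pr(\mathbf w=e)$ times the value of $\Gamma(h_1,h_2)$ conditional on $\mathbf w=e$.
4. $\max_y([I_ey]_1-[I_wy]_1)$ and $\max_x([I_wx]_2-[I_ex]_2)$.
5. $\max_{y,y'}([I_{uv}y-I_vy']_1-[I_uy-I_ey']_1)$.
6. $\max_y[(I_w-I_e)\,\mathrm{Eq}_w\,y]_1$.

The negative of each penalty is a score, or can be approximated uniformly by scores. In the following checkers, unspecified functions are zero.

For penalty 1, use a sign challenge and $U=c_i(I_w-I_e)$. For penalty 2, let the reply be a guess that pays $-1$ when wrong.

Up to exchanging the agents, penalties 4–6 have the form
$$\max_{y,y'}\big([\alpha y+\beta y']_1-[\alpha'y+\beta'y']_1\big),$$
with coefficients depending on $\omega$. Let $c_2=(c,c')$ be a pair of signs, whose conditional means are $y,y'$. Let $c_1,r_1$ be signs, and put $U=c_1(\alpha c+\beta c')$ and $F_1=r_1(\alpha'c+\beta'c')$.

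For penalty 3, use sign challenges, $U=2I_ec_1c_2$, and $F_i=I_e(2r_ic_{-i}-r_i^2)$, with replies on a grid in $[-1,1]$. The error is at most the square of the mesh. The entries remain bounded as the grid is refined, so every penalty is Lipschitz with a computable constant.

**Lemma 2** *(a) For every finite action $X$, some labelled context has $P(\pi)=0$ and $\mathbb ET(\ell)=\operatorname{val}(T,X)$.*

*(b) There is a constant $c_0$, computable from $T$, such that every context satisfies*
$$\mathbb ET(\ell)\le\operatorname{val}(T)+c_0P(\pi)^{1/4}.$$

*Proof:* For (a), color $X$ so that $up$ and $wp$ have different colors whenever they are different points, for $u,w\in K$. The graph of these constraints has degree at most $|K|^2$, so there are enough colors.

Draw $p$ and $\mathbf w$ uniformly and independently. Set $h_1=p$ and $h_2=\mathbf wp$, and let $\ell(w)$ be the color of $wp$. This context is labelled, and $\mathrm{Eq}_w=1$ exactly when $wp=p$. Penalties 1, 2 and 6 therefore vanish. Penalty 3 vanishes because $h_1=h_2$ when $\mathbf w=e$. Penalties 4 and 5 vanish because group elements preserve the uniform distribution.

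For (b), suppose $P(\pi)\le\delta$ with $0<\delta\le1$, and put $\eta=\delta^{1/4}$. (Larger penalties are covered by taking $c_0\ge1$.) All implied constants below are computable from $T$. Write $A\approx B$ when $\Pr(A\ne B)=O(\eta)$.

*Step 1: Normalization.* By penalties 1 and 2, a change of $O(\delta)$ in $\pi$ makes $\ell$ a function of $h:=h_1$, and makes $\mathbf w$ uniform and independent of $h$. We can also make the law of $h$ rational. All penalties remain $O(\delta)$, and $\mathbb ET(\ell)$ changes by $O(\delta)$.

For each $w$, draw $k_w$ from the law of $h_2$ given $h$ and $\mathbf w=w$. By penalty 1, the laws of the $k_w$ are within $O(\delta)$ of one another. By penalty 3, Lemma 1 applies to $(h,k_e)$. Let $a=\kappa(h)$, and let $\nu$ be its law on $Y$.

*Step 2: Each word defines a map on $Y$.* Fix $w$ and a sign function $z$ on $Y$. Put $y=z\circ\kappa'$, so that $y(k_e)\approx z(a)$. The first part of penalty 4 gives a sign function $x$ with $x(h)\approx y(k_w)$. The second part then gives a sign function $y'$ with $x(h)\approx y'(k_e)$. By Lemma 1(b), $x(h)$ agrees with a sign function of $a$ outside probability $O(\eta)$. Consequently
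$$\mathbb E\big(\mathbb E[z(\kappa'(k_w))\mid a]^2\big)\ge1-O(\eta).$$
Averaging over uniformly random $z$ gives $\mathbb E\sum_b\Pr(\kappa'(k_w)=b\mid a)^2\ge1-O(\eta)$. Choosing the most likely $b$ defines a map $\varphi_w:Y\to Y$ with
$$\kappa'(k_w)\approx\varphi_w(a).\tag{4}$$
We may take $\varphi_e$ to be the identity. The law $\nu_w$ of $\varphi_w(a)$ is within $O(\eta)$ of $\nu$.

*Step 3: The maps compose.* Apply penalty 5 with $y=z\circ\kappa'$ and $y'=z\circ\varphi_u\circ\kappa'$. By (4), the subtracted term is $O(\eta)$. Using (4) in the other term gives
$$\mathbb E|z(\varphi_{uv}(a))-z(\varphi_u(\varphi_v(a)))|=O(\eta).$$
Averaging over $z$ yields
$$\varphi_{uv}(a)\approx\varphi_u(\varphi_v(a)).\tag{5}$$

*Step 4: Colors identify fixed points.* The same averaging in penalty 6 gives $\Pr(\mathrm{Eq}_w=1,\ \varphi_w(a)\ne a)=O(\eta)$.

For the converse, penalty 2 gives a function $c$ with $c(k_w)\approx\ell(w)$ for all $w$. Apply Lemma 1(b) to the sign indicator of each color. This gives a coloring $\bar c$ of $Y$ with $\ell(e)\approx\bar c(a)$. Hence $c(k_e)\approx\bar c(\kappa'(k_e))$. This relation involves $k_e$ alone, so it also holds for $k_w$, whose law is almost the same. By (4), $\ell(w)\approx\bar c(\varphi_w(a))$. Together these facts give
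$$\mathrm{Eq}_w\approx1\{\varphi_w(a)=a\}.\tag{6}$$

*Step 5: An exact action.* Choose a positive integer $n_0$ that makes every $n_0\nu(b)$ an integer. Let
$$X=\{(b,j):b\in Y,\ 1\le j\le n_0\nu(b)\}.$$
For a generator $u$, put $Y_u=\{b:\varphi_{u^{-1}}(\varphi_u(b))=b\}$. By (5), this set has measure $1-O(\eta)$. The map $\varphi_u$ is injective on it, and $\nu(b)\le\nu_u(\varphi_u(b))$. Thus
$$\sum_{b\in Y_u}\big(\nu(b)-\nu(\varphi_u(b))\big)_+\le\|\nu_u-\nu\|_1=O(\eta).$$
So $(b,j)\mapsto(\varphi_u(b),j)$, restricted to $b\in Y_u$, defines an injection into $X$ on all but an $O(\eta)$ fraction of $X$. Extend it to a permutation. On the image of the injection, its inverse is given by $\varphi_{u^{-1}}$. These permutations define an action of the free group.

Given $h$, draw $j$ uniformly from $\{1,\dots,n_0\nu(a)\}$. Then $(a,j)$ is uniform on $X$, as is each of its translates. Induction on word length, using (5) and closure under suffixes, gives $w(a,j)\approx(\varphi_w(a),j)$ for $w\in K$. By (6), $\operatorname{val}(T,X)\ge\mathbb ET(\ell)-O(\eta)$. □

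**Lemma 3** *Suppose we are given a checker with entries in $[-1/3,1/3]$, a labelling scheme and a rational $\gamma\in(0,1]$. No algorithm distinguishes the following cases.*

- *High: some labelled context has score at least $\gamma$.*
- *Low: every context has score at most $-\gamma$.*

*Proof:* Start from (1), with $c_0$ rational. Put $B=c_0^4/\varepsilon^3$, so that $c_0p^{1/4}-Bp\le\varepsilon$ for all $p\ge0$. Construct a score that is uniformly within $\varepsilon$ of
$$\mathbb ET(\ell)-\tau-BP(\pi).$$
In the first case of (1), Lemma 2(a) gives a labelled context with score at least $\varepsilon$. In the second, Lemma 2(b) bounds every score by $-\varepsilon$. Rescale the checker. □

### 4.4. A game with two states

Fix an instance of Lemma 3. In the game below, an agent's belief about a binary state encodes its label. The agents also choose levels in $\{0,\dots,t\}$. A positive score pushes a fixed fraction of play to the top level, where the pruned strategy is useful. If all scores are negative, there is an equilibrium in which the top level is exponentially rare.

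Identify each agent's labels with distinct rationals in $[1/3,1/2]$. Add the label $1$ to each $\Lambda_i$, and extend $N$ arbitrarily. Average $F_1,F_2,U$ over $N$, so that they depend on the two labels in place of $\omega$. A *move* is an element of $A_i=\Lambda_i\times C_i\times R_i$. For a pair of moves, put
$$v(a_1,a_2)=F_1+F_2-U\in[-1,1].$$
Fix a finite rational grid in $[-1,1]$ that comes within $\zeta=\gamma/(4|A_1|)$ of every point of the interval.

The game $G_t$ has states $0$ and $1$. A retained strategy of agent $i$ specifies:

- a label $\lambda_i$ and a challenge $c_i$;
- a reply $r_i(\lambda)$ for every $\lambda\in\Lambda_i$;
- a level $\theta_i\in\{0,\dots,t\}$;
- for agent 1 only, a forecast $z(a)$ on the grid for every $a\in A_1$.

Its move is $a_i=(\lambda_i,c_i,r_i(\lambda_i))$. Write $\bar z=z(a_1)$. The payoffs are
$$V_1=-(\lambda_1-s)^2+1\{s=0\}\Big[\sum_{\lambda\in\Lambda_1}F_1(\lambda,\lambda_2,r_1(\lambda),c_2)-\sum_{a\in A_1}(z(a)-v(a,a_2))^2-\tfrac\gamma8(\theta_1-\theta_2)^2\Big],$$
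$$V_2=-(\lambda_2-s)^2+1\{s=0\}\Big[\sum_{\lambda\in\Lambda_2}F_2(\lambda_1,\lambda,c_1,r_2(\lambda))+\bar z\,\theta_2-\tfrac\gamma8(\theta_1-\theta_2)^2\Big].$$
Each term of an agent's payoff involves only one of its own coordinates, so the coordinates can be optimized separately. An agent's own challenge does not affect its payoff.

Finally, fix a retained strategy $d_0$ of agent 1 with label $1$. The pruned strategy $d$ is a copy of $d_0$, except that agent 1 receives the additional payoff
$$1\{s=1,\ \lambda_2\ne1,\ \theta_2=t\}.\tag{7}$$

**Lemma 4** *There is a rational $\varepsilon_0>0$, computable from the instance and independent of $t$, such that $L(G_t,d)\ge\varepsilon_0$ in the high case.*

*Proof:* Take a labelled context $\pi$ with $\Phi(\pi)\ge\gamma$. Let $\lambda_i^*$ be its label maps, which take values in $[1/3,1/2]$. Give each agent a new history $\star$, and put $o(\lambda)=\lambda/(1-\lambda)\in[1/2,1]$. Normalize the following weights to obtain a context for $G_t$:
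$$(0,h_1,h_2):\ \pi(h_1,h_2),\qquad(1,h_1,\star):\ \pi(h_1)\,o(\lambda_1^*(h_1)),\qquad(1,\star,h_2):\ \pi(h_2)\,o(\lambda_2^*(h_2)).$$
The total weight is at most $3$. At each original history, the posterior probability of state $1$ is $\lambda_i^*(h_i)$.

Consider a retained profile with total regret $\varepsilon\le1$. Below, $\mathbb E$ and $\Pr$ are conditional on $s=0$, which has probability at least $1/3$. Implied constants are computable from the instance and independent of $t$. We examine four deviations.

*Labels.* Changing $\lambda_i$ to $\lambda_i^*$ gains $(\lambda_i-\lambda_i^*)^2$ in conditional expectation. Hence $\Pr(\lambda_i\ne\lambda_i^*)=O(\varepsilon)$.

*Replies.* Let $\chi$ be the challenge policies of the profile. Agent $i$ can replace its entry $r_i(\lambda_i^*)$ by an optimal reply in $J(\pi,\chi)$. Since labels are wrong with probability $O(\varepsilon)$,
$$\mathbb Ev\ge J(\pi,\chi)-O(\varepsilon)\ge\gamma-O(\varepsilon).$$

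*Forecasts.* Put $\hat z(a)=\mathbb E[v(a,a_2)\mid h_1]$. Changing $z(a)$ to the grid point nearest $\hat z(a)$ shows that $\mathbb E(z(a)-\hat z(a))^2\le\zeta^2+3\varepsilon$. The two moves are independent given $h_1$, so $\mathbb E\hat z(a_1)=\mathbb Ev$. Therefore
$$\mathbb E\bar z\ge\mathbb Ev-|A_1|(\zeta+\sqrt{3\varepsilon})\ge3\gamma/4-O(\sqrt\varepsilon).$$

*Levels.* Each agent can raise its level by one whenever it is below $t$. Adding the two unilateral gains gives
$$3\varepsilon\ge\mathbb E[\bar z;\theta_2<t]-\frac\gamma8\sum_i\mathbb E[2(\theta_i-\theta_{-i})+1;\theta_i<t].$$
The integrand $2(\theta_i-\theta_{-i})+1$ is positive when $\theta_i=t$. So the sum is at most its unrestricted value, which is $2$. It follows that
$$\Pr(\theta_2=t)\ge\mathbb E\bar z-\gamma/4-3\varepsilon\ge\gamma/2-O(\sqrt\varepsilon).$$

At history $\star$, agent 1 gets at most zero from a retained strategy, and gets (7) from $d$. Each triple $(1,\star,h_2)$ has probability at least $\pi(h_2)/6$. Hence
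$$\varepsilon\ge\tfrac16\Pr(\lambda_2\ne1,\theta_2=t)\ge\gamma/12-O(\sqrt\varepsilon).$$
This gives a computable positive lower bound on $\varepsilon$. □

**Lemma 5** *Let $b=\lceil48/\gamma\rceil$ and $t\ge b$. In the low case,*
$$L(G_t,d)\le18\,(1+\gamma/10)^{1-\lfloor t/b\rfloor}.$$
*In every context, an exact equilibrium of the pruned game achieves this bound.*

*Proof:* Fix a context. At each history, choose a label nearest to the posterior probability of state $1$. If state $0$ has probability zero, both labels are $1$ and there is no regret. Otherwise, let $\mathbb E$ and $\Pr$ be conditional on $s=0$. The conditional law of the histories, the chosen labels and $N$ define a context $\pi$ on $\Omega$.

Choose the other coordinates in the following order.

1. Use challenge policies $\chi$ with $J(\pi,\chi)=\Phi(\pi)$.
2. Choose every reply entry to be a pure best response.
3. Let $z(a)$ be a grid point nearest $\mathbb E[v(a,a_2)\mid h_1]$.
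4. Choose functions $\theta_i:H_i\to\{0,\dots,t\}$ that jointly maximize
$$\mathbb E\big[\bar z\,\theta_2-\tfrac\gamma8(\theta_1-\theta_2)^2\big].\tag{8}$$

Every coordinate is optimal against the other agent's policy, so this is an equilibrium of the pruned game. The only remaining regret comes from the bonus (7). If $\lambda_2\ne1$, agent 2's posterior probability of state $1$ is at most $3/4$. The total regret is therefore at most $3\Pr(\theta_2=t)$.

Fix $1\le j\le t$. Say that a pair of histories is *above* if both levels are at least $j$, *below* if both are less than $j$, and *crossing* otherwise. Let $m_j=\Pr(\text{above})$ and $\partial_j=\Pr(\text{crossing})$, and put $m_0=1$.

The restrictions $\pi^+$ and $\pi^-$ of $\pi$ to the above and below pairs share no history. Using additivity, the Lipschitz constant $1$, and the low-case assumption,
$$\begin{aligned}
J(\pi^+,\chi)+J(\pi^-,\chi)&\le\Phi(\pi)+\partial_j\\
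&\le\Phi(\pi^+)+\Phi(\pi^-)+2\partial_j\\
&\le-\gamma m_j+J(\pi^-,\chi)+2\partial_j.
\end{aligned}$$
Thus $\mathbb E[v;\text{above}]\le J(\pi^+,\chi)\le2\partial_j-\gamma m_j$.

We make three substitutions in this bound. Replacing the event by $\{\theta_1\ge j\}$ costs at most $\partial_j$. Replacing $v$ by $\bar z$ then costs at most $\zeta(m_j+\partial_j)$, because their conditional means given $h_1$ differ by at most $\zeta$. Replacing the event by $\{\theta_2\ge j\}$ costs at most another $\partial_j$. We obtain
$$\mathbb E[\bar z;\theta_2\ge j]\le5\partial_j-\gamma m_j/2.$$

Lowering every level that is at least $j$ by one cannot increase (8). On a crossing pair, this reduces $(\theta_1-\theta_2)^2$ by at least $|\theta_1-\theta_2|$. On other pairs the square is unchanged. Hence
$$\tfrac\gamma8\,\mathbb E\big[|\theta_1-\theta_2|;\text{crossing}\big]\le5\partial_j-\gamma m_j/2.\tag{9}$$

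Split $\partial_j$ into $\partial_j^{\rm short}$ and $\partial_j^{\rm long}$, according to whether $|\theta_1-\theta_2|\le b$. The left side of (9) is at least $6\partial_j^{\rm long}$. In a short crossing pair, the lower level lies in $[j-b,j)$. So for $j\ge b$,
$$\partial_j^{\rm long}+\gamma m_j/2\le5\partial_j^{\rm short}\le5(m_{j-b}-m_j).$$
This gives $m_{j-b}\ge(1+\gamma/10)m_j$ and $\partial_j\le6(m_{j-b}-m_j)$. Therefore
$$\Pr(\theta_2=t)\le m_t+\partial_t\le6m_{t-b}\le6(1+\gamma/10)^{1-\lfloor t/b\rfloor}.\qquad\square$$

We can now prove the main result.

**Theorem 2** *Let $g$ be a computable integer function with $4\log_2n\le g(n)=o(n)$. Consider two-agent, two-state games $G$ with rational payoffs in $[0,1]$ and a designated strategy $d$, and let $n=\max_i|D_i|$. No algorithm distinguishes*
$$L(G,d)\ge n^{-3}\quad\text{from}\quad L(G,d)\le2^{-g(n)}.$$

*Proof:* Fix an instance of Lemma 3. The game $G_t$ has $t\le n=O(t)$, and its payoffs lie in an interval of length $O(t^2)$. The constants are computable from the instance. Rescale the payoffs into $[0,1]$.

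Lemma 4 now gives a lower bound of order $t^{-2}$, which exceeds $n^{-3}$ for large $t$. Lemma 5 gives an upper bound that decays exponentially in $t$, which is below $2^{-g(n)}$ for large $t$. Both bounds can be computed without knowing which case holds. Search for a $t$ that satisfies both comparisons, and output the rescaled $G_t$. An algorithm for the stated problem would then contradict Lemma 3. □

Lemma 4 covers all retained profiles, while Lemma 5 supplies an equilibrium of the pruned game. So the theorem also holds if the minimum defining the loss ranges only over those equilibria.

**Corollary 2** *For the games and functions $g$ of Theorem 2:*

*(a) No algorithm always returns a number between $L(G,d)$ and $2^{g(n)}L(G,d)$.*

*(b) For every algorithm that enumerates valid upper bounds on the loss, there is an instance with loss at most $2^{-g(n)}$ on which all its bounds are at least $n^{-3}$.*

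*(c) Among instances with loss at least $n^{-3}$, no computable function of the instance bounds the number of histories needed for a context with loss greater than $2^{-g(n)}$.*

*Proof:* For (a), apply Theorem 2 with $2g$.

For the other parts, note that Tarski's procedure decides whether some context of a given size has loss greater than a given rational. A bound as in (c) would therefore decide the problem of Theorem 2. If (b) failed, we could decide that problem by searching in parallel for an upper bound below $n^{-3}$ and a context with loss above $2^{-g(n)}$. □

## 5. Example

A small game shows how the exact test differs from dominance. Agent 1 chooses $a\in\{0,1\}$ or $d$. Agent 2 chooses $b\in\{0,1\}$ and always receives zero. There are four states, and agent 1 has the following payoffs.

| Strategy | State 1 | State 2 | State 3 | State 4 |
|---|---|---|---|---|
| $a$ | $a-b$ | $b-a$ | $2ab-1$ | $1-2ab$ |
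| $d$ | $0$ | $0$ | $0$ | $0$ |

Suppose the agents use retained mixtures that choose $1$ with probabilities $x$ and $y$. Agent 1 does at least as well as with $d$ in all four states exactly when $x=y$ and $2xy=1$. No pure strategy of agent 2 allows this. So $d$ survives iterated very weak dominance in every order.

Nevertheless $L(G,d)=0$. Let $f_1$ fix the retained strategies. Let $f_1(d)$ and both values of $f_2$ choose $1$ with probability $1/\sqrt2$. These maps satisfy (2), and every solution of (2) must use this irrational probability.

## 6. Future work

The best computable approximation factor is unknown. Some computable function of the input length is achievable: decide whether the loss is zero, and otherwise search for a positive lower bound on it. Corollary 2 excludes computable factors of the form $2^{o(n)}$. Our proof also leaves open approximation to a fixed additive error for payoffs in $[0,1]$, and games with a fixed number of strategies.

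The lower bound concerns equilibrium regret in general-sum games, over all prefixes. It makes no claim about the optimal value of a cooperative game, about zero-sum games, or about tests that use the earlier stages of one given finite-horizon POSG. It would be useful to know which restrictions on the prefixes make the loss computable.

## 7. Conclusion

For one agent, a single linear program says whether a policy tree can be pruned and what pruning it can cost. For two agents with general payoffs and an unknown prefix, these become different problems. Lossless pruning has an exact test, which is $\exists\mathbb R$-complete. The worst-case cost of pruning cannot be computed even to within an almost exponential factor, already for one strategy in a game with one stage and two states.
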